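# A Short Proof of the Linear Expansion of the De-biased Composite Quantile Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao, Kolar and Liu showed that a sparse estimator in a high-dimensional linear model becomes asymptotically linear, and coordinatewise normal, after one correction along the composite quantile score. The noise need not have any moments. We give a short, elementary proof of their theorem under its original hypotheses. The difficult step is a uniform bound for a weighted process of indicators. We show that its worst exponential moment, over all centers and scales, is bounded by a multiple of its own square root. The argument uses only rounding, the moment generating function of a Bernoulli variable and the Cauchy–Schwarz inequality. It replaces the Vapnik–Chervonenkis theory, the entropy integral and Bousquet's inequality in the original proof. It also gives the remainder with $\log p$, where the earlier arguments give $\log(p\vee n)$.

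## 1 Introduction

We study inference in the linear model

$$Y_i=\boldsymbol X_i^T\boldsymbol\beta^*+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with i.i.d. covariates $\boldsymbol X_i\in\mathbb R^p$ and i.i.d. errors that are independent of the covariates. The vector $\boldsymbol\beta^*$ has $s\ge1$ nonzero entries, and $p\ge 2$ may far exceed $n$.

De-biasing turns a sparse estimator into one with normal coordinates (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Zhao, Kolar and Liu (2014), henceforth ZKL, made it robust to heavy tails by using the composite quantile loss of Zou and Yuan (2008). Their main result, Theorem 3.2, expands the de-biased estimator into a linear term and a remainder that is negligible in all $p$ coordinates at once. Their Theorem 3.3 shows that the linear term is asymptotically normal.

The obstacle is that the score is a step function, evaluated at an estimator that may depend on the errors in any way. Its fluctuation must therefore be bounded uniformly over a sparse neighborhood of $\boldsymbol\beta^*$. ZKL bound a VC dimension, convert it into uniform covering numbers, evaluate a localized entropy integral (Koltchinskii, 2011), and apply the concentration inequality of Bousquet (2002).

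We replace these four steps by one observation. Round a point of the neighborhood to a grid. The increment of the process splits into an increment to a grid point and an increment over a neighborhood four times smaller. Separating their exponentials by Cauchy–Schwarz doubles the exponent. Since the variance is proportional to the radius, doubling the exponent and quartering the radius returns us to the same problem. The worst exponential moment $\Gamma$ thus satisfies an inequality of the form $\Gamma\le A\sqrt\Gamma$, which bounds it. The rest of the proof is a Taylor expansion and Hoeffding's inequality.

**Other work on non-smooth scores.** The closest elementary argument we know is that of Bradic and Kolar (2017, Lemma 1), who combine a pointwise bound with an $\varepsilon$-net. Their bound is also uniform in the quantile level. It is stated for sub-Gaussian designs and involves $\log(np)$. Belloni, Chernozhukov and Kato (2015) work with uniform entropy conditions, and their growth conditions involve $\log(p\vee n)$. So does the final bound (A.7) of ZKL, although their theorem is stated with $\log p$. The distinction disappears when $p$ is at least a power of $n$, but otherwise it matters for the theorem as stated. Our grid has a size independent of $n$, so no $\log n$ arises. We also need no distributional condition on the design. Another approach smooths the loss (Yan, Wang and Zhang, 2023; Chang et al., 2026), which changes the estimator.

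Several ideas below are borrowed. The separation of the score into mean and fluctuation is that of ZKL. Controlling indicators on a small cell by monotonicity goes back to Bahadur (1966) and, in regression, to Bickel (1975) and Welsh (1989). If unrolled, our recursion becomes a chaining argument. Chaining of exponential moments by Hölder's inequality appears in Spokoiny (2012), and chaining with brackets in Ossiander (1987) and van de Geer and Lederer (2013). Bounding a best constant in terms of itself is familiar from induction on scales in harmonic analysis. Our contribution is to reduce the uniform bound to a single such inequality, with no sequence of nets and no sum over levels.

**Organization of this paper.** Section 2 defines the estimator, Section 3 states the results, and Section 4 proves the two theorems. Section 5 concludes. Appendix A contains the short deductions needed for confidence intervals.

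**Notations.** The errors have distribution function $F$ and density $f$. Let $\mathbb X=(\boldsymbol X_1,\dots,\boldsymbol X_n)^T$ and $\widehat{\boldsymbol\Sigma}=\mathbb X^T\mathbb X/n$. We write $\mathbf 1\in\mathbb R^n$ for the vector of ones, $\boldsymbol e_j$ for a coordinate vector, and $\|\cdot\|_0$ for the number of nonzero entries. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the constants in the hypotheses. All limits are as $n\to\infty$, and the model may change with $n$.

## 2 Method

This section recalls the construction of ZKL.

### 2.1 Background on Composite Quantile Regression

Fix levels $0<\tau_1<\dots<\tau_K<1$. As in ZKL (Appendix A), $K$ does not grow with $n$. Let $\boldsymbol b^*=(b_1^*,\dots,b_K^*)^T$ satisfy $F(b_k^*)=\tau_k$, and put

$$f_k^*=f(b_k^*),\qquad \theta_K=\sum_{k=1}^K f_k^*,\qquad \sigma_K^2=\sum_{k,k'=1}^K\big(\min\{\tau_k,\tau_{k'}\}-\tau_k\tau_{k'}\big).$$

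The composite quantile loss adds the check losses at these levels, with a common slope and $K$ intercepts. Its score at first-stage estimators $(\widehat{\boldsymbol\beta},\widehat{\boldsymbol b})$ is

$$\widehat{\boldsymbol\kappa}=\frac1n\sum_{k=1}^K\sum_{i=1}^n\big(\mathbb 1\{Y_i\le \boldsymbol X_i^T\widehat{\boldsymbol\beta}+\widehat b_k\}-\tau_k\big)\boldsymbol X_i .$$

### 2.2 The De-biased Composite Quantile Estimator

Given $\gamma_1,\gamma_2,\gamma_3>0$, let $\mathbf M=(\widehat{\boldsymbol\mu}_1,\dots,\widehat{\boldsymbol\mu}_p)^T$ be a function of $\mathbb X$ whose rows satisfy

$$\|\widehat{\boldsymbol\Sigma}\widehat{\boldsymbol\mu}_j-\boldsymbol e_j\|_\infty\le\gamma_1,\qquad \|\mathbb X\widehat{\boldsymbol\mu}_j\|_\infty\le\gamma_2,\qquad \Big|\frac1{\sqrt n}\sum_{i=1}^n\widehat{\boldsymbol\mu}_j^T\boldsymbol X_i\Big|\le\gamma_3. \tag{2.1}$$

ZKL choose the feasible rows that minimize $\widehat\sigma_j^2:=\widehat{\boldsymbol\mu}_j^T\widehat{\boldsymbol\Sigma}\widehat{\boldsymbol\mu}_j$. We use only the constraints. Their theorem presupposes that $\mathbf M$ exists. Accordingly, we assume that (2.1) is feasible for all $j$ with probability tending to one, and set $\mathbf M=\mathbf 0$ otherwise.

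Let $\widehat\theta_K$ satisfy $\mathbb P(|\widehat\theta_K/\theta_K-1|\ge r_t)\to0$ for some $r_t=o(1)$. The de-biased estimator is

$$\widehat{\boldsymbol\beta}^d=\widehat{\boldsymbol\beta}-\widehat\theta_K^{-1}\mathbf M\widehat{\boldsymbol\kappa}. \tag{2.2}$$

## 3 Inference Results

The assumption and the two theorems carry the same numbers as in ZKL.

**Assumption 3.1.** The density $f$ is differentiable, and there are positive constants $C_+,C_+',C_-$ such that $\sup f\le C_+$, $\sup|f'|\le C_+'$ and $\min_k f_k^*\ge C_-$.

### 3.1 Asymptotic Properties of the De-biased Estimator

Put $\xi=\sqrt{s(\log p)/n}$ and

$$\boldsymbol Z=\frac1{\sqrt n\,\theta_K}\sum_{i=1}^n\mathbf M\boldsymbol X_i\Psi_i,\qquad \Psi_i=\sum_{k=1}^K\big(\tau_k-\mathbb 1\{\epsilon_i\le b_k^*\}\big).$$

**Theorem 3.2.** Let Assumption 3.1 hold. Suppose there are constants $c^*,C_1,C_2,C_3$ such that, with probability tending to one,

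$$\|\widehat{\boldsymbol\beta}\|_0\le c^*s,\quad \frac{\|\mathbb X(\widehat{\boldsymbol\beta}-\boldsymbol\beta^*)\|_2}{\sqrt n}\le C_1\xi,\quad \|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2\le C_2\xi,\quad \|\widehat{\boldsymbol b}-\boldsymbol b^*\|_2\le C_3\sqrt K\,\xi. \tag{3.1}$$

Then $\sqrt n(\widehat{\boldsymbol\beta}^d-\boldsymbol\beta^*)=\boldsymbol Z+\boldsymbol W$, where

$$\|\boldsymbol W\|_\infty=O_P\Big(\gamma_1s\sqrt{\log p}+\gamma_3\sqrt{\frac{s\log p}{n}}+\gamma_2\frac{s\log p}{\sqrt n}+r_t\gamma_2\sqrt{s\log p}+\gamma_2\frac{(s\log p)^{3/4}}{n^{1/4}}\Big). \tag{3.2}$$

In particular, $\|\boldsymbol W\|_\infty=o_P(1)$ if these five terms tend to zero.

The vanishing of these five terms is exactly the set of scaling conditions in ZKL.

**Theorem 3.3.** If $\gamma_2/\sqrt n\to0$ and $1/\widehat\sigma_j=O_P(1)$, then $\theta_KZ_j/\widehat\sigma_j\rightsquigarrow N(0,\sigma_K^2)$. Assumption 3.1 is not needed here.

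### 3.2 Inference for Low-Dimensional Coordinates

Together the theorems yield confidence intervals.

**Corollary 3.4.** Under the hypotheses of Theorem 3.2, suppose that the five terms in (3.2) tend to zero and $\mathbb EX_{1j}^2=O(1)$. Then

$$\frac{\sqrt n\,\widehat\theta_K(\widehat\beta_j^d-\beta_j^*)}{\widehat\sigma_j}\rightsquigarrow N(0,\sigma_K^2).$$

This covers both regimes in Theorem 3.10 of ZKL. There $\gamma_1\asymp\sqrt{(\log p)/n}$, $\gamma_3\asymp\sqrt{\log(p\vee n)}$, and $\gamma_2$ has order $\sqrt{\log(p\vee n)}$ or $1$. The growth conditions of that theorem make the last two terms of (3.2) vanish. In particular $s\log p=o(n^{1/3})$, and so the first three vanish too.

The existence of $\mathbf M$ is a separate matter that concerns only the design. For completeness we include the standard sufficient condition, without tracking numerical constants.

**Proposition 3.5.** Suppose $\mathbb E\boldsymbol X_1=\mathbf 0$, $\boldsymbol\Sigma:=\mathbb E\boldsymbol X_1\boldsymbol X_1^T\succeq\rho_{\min}\mathbf I$ with $\rho_{\min}>0$, and $\mathbb P(|\boldsymbol u^T\boldsymbol X_1|>x)\le2e^{-x^2/(2\sigma_x^2)}$ for all unit vectors $\boldsymbol u$ and all $x>0$. Let $\log p\le n$. There is $a=a(\sigma_x,\rho_{\min})$ such that, if $\gamma_1\ge a\sqrt{(\log p)/n}$ and $\gamma_2,\gamma_3\ge a\sqrt{\log(p\vee n)}$, then (2.1) is feasible for all $j$ with probability at least $1-6/p$.

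## 4 Proof of Main Results

### 4.1 Proof of Theorem 3.2

We regard the score as a function of the $n$ thresholds with which the errors are compared. The design then enters its fluctuation only through a vector of weights and a subspace of $\mathbb R^n$. For $\boldsymbol v\in\mathbb R^n$ define

$$\|\boldsymbol v\|_*:=C_+\sqrt n\,\|\boldsymbol v\|_2\ \ge\ C_+\|\boldsymbol v\|_1 .$$

This norm bounds the expected number of indicators that change when the thresholds move by $\boldsymbol v$.

**Lemma 4.1.** Suppose $\sup f\le C_+$. Fix $\boldsymbol w\in[-1,1]^n$, a subspace $\mathcal V\subset\mathbb R^n$ of dimension $d\ge1$, and $D\ge d\log(9d)$. Let

$$G(\boldsymbol t)=\sum_{i=1}^nw_i\big(\mathbb 1\{\epsilon_i\le t_i\}-F(t_i)\big).$$

For every $\boldsymbol u\in\mathbb R^n$ and $0<\lambda\le1/2$,

$$\mathbb E\sup_{\boldsymbol v\in\mathcal V,\ \|\boldsymbol v\|_*\le D/\lambda^2}e^{\lambda\{G(\boldsymbol u+\boldsymbol v)-G(\boldsymbol u)\}}\le e^{15D}. \tag{4.1}$$

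We deduce the theorem first and prove the lemma afterwards. Write

$$\widehat{\boldsymbol\Delta}=\widehat{\boldsymbol\beta}-\boldsymbol\beta^*,\qquad \widehat\delta_k=\widehat b_k-b_k^*,\qquad \boldsymbol u_k=b_k^*\mathbf 1,\qquad \widehat{\boldsymbol v}_k=\mathbb X\widehat{\boldsymbol\Delta}+\widehat\delta_k\mathbf 1,$$

and let $\mathbb G(\boldsymbol t)=\sum_i\mathbf M\boldsymbol X_i(\mathbb 1\{\epsilon_i\le t_i\}-F(t_i))$. By (1.1) and Taylor's theorem,

$$n\mathbf M\widehat{\boldsymbol\kappa}=\sum_k\mathbb G(\boldsymbol u_k+\widehat{\boldsymbol v}_k)+\sum_{k,i}\mathbf M\boldsymbol X_i\,(f_k^*\widehat v_{ki}+\eta_{ki}),\qquad |\eta_{ki}|\le \tfrac12C_+'\widehat v_{ki}^2 .$$

Since $\sum_k\mathbb G(\boldsymbol u_k)=-\sqrt n\,\theta_K\boldsymbol Z$, this reads $\sqrt n\,\theta_K^{-1}\mathbf M\widehat{\boldsymbol\kappa}=\boldsymbol L-\boldsymbol Z+\boldsymbol E+\boldsymbol V$, where $\boldsymbol L=\sqrt n\,\mathbf M\widehat{\boldsymbol\Sigma}\widehat{\boldsymbol\Delta}$ and

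$$\boldsymbol E=\frac1{\sqrt n\,\theta_K}\sum_{k,i}\mathbf M\boldsymbol X_i(f_k^*\widehat\delta_k+\eta_{ki}),\qquad \boldsymbol V=\frac1{\sqrt n\,\theta_K}\sum_k\big\{\mathbb G(\boldsymbol u_k+\widehat{\boldsymbol v}_k)-\mathbb G(\boldsymbol u_k)\big\}.$$

With $\omega=\theta_K/\widehat\theta_K$, substitution into (2.2) gives

$$\boldsymbol W=\sqrt n(\mathbf I-\mathbf M\widehat{\boldsymbol\Sigma})\widehat{\boldsymbol\Delta}+(1-\omega)(\boldsymbol L-\boldsymbol Z)-\omega(\boldsymbol E+\boldsymbol V). \tag{4.2}$$

Let $\mathcal E$ be the event on which (2.1), (3.1) and $|\widehat\theta_K/\theta_K-1|<r_t$ hold, so that $\mathbb P(\mathcal E)\to1$. On $\mathcal E$, for large $n$,

$$|1-\omega|\le2r_t,\qquad \|\widehat{\boldsymbol\Delta}\|_0\le q:=\lceil(c^*+1)s\rceil,\qquad \|\widehat{\boldsymbol v}_k\|_2\le C_4\sqrt n\,\xi,$$

where $C_4=C_1+C_3\sqrt K$. We bound the terms of (4.2) on this event, using $\theta_K\ge KC_-$.

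**The term $\sqrt n(\mathbf I-\mathbf M\widehat{\boldsymbol\Sigma})\widehat{\boldsymbol\Delta}$.** By the first constraint in (2.1), its maximum norm is at most
$$\sqrt n\,\gamma_1\|\widehat{\boldsymbol\Delta}\|_1\le \sqrt{nq}\,\gamma_1C_2\xi\lesssim\gamma_1s\sqrt{\log p}.$$

**The term $(1-\omega)(\boldsymbol L-\boldsymbol Z)$.** The second constraint gives $\|\boldsymbol L\|_\infty\le\gamma_2\|\mathbb X\widehat{\boldsymbol\Delta}\|_1/\sqrt n\le C_1\gamma_2\sqrt{s\log p}$. Given $\mathbb X$, each $Z_j$ is a sum of $n$ independent centered variables bounded by $\gamma_2/(C_-\sqrt n)$. The inequality of Hoeffding (1963) yields $\mathbb P(\|\boldsymbol Z\|_\infty>x)\le2p\exp\{-C_-^2x^2/(2\gamma_2^2)\}$. Hence this term is $O_P(r_t\gamma_2\sqrt{s\log p})$.

**The term $\boldsymbol E$.** The last two constraints give

$$\|\boldsymbol E\|_\infty\le\gamma_3\max_k|\widehat\delta_k|+\frac{C_+'\gamma_2}{2\sqrt n\,\theta_K}\sum_k\|\widehat{\boldsymbol v}_k\|_2^2\lesssim\gamma_3\xi+\gamma_2\sqrt n\,\xi^2 .$$

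**The term $\boldsymbol V$.** Each $\widehat{\boldsymbol v}_k$ lies in the span of $\mathbf 1$ and $q$ columns of $\mathbb X$, with repetitions allowed. There are at most $p^q$ such subspaces, each of dimension at most $q+1$. Take

$$D=C_5\,s\log p=C_5n\xi^2,\qquad \lambda=\tfrac12\min\{\sqrt\xi,1\}.$$

As $q\lesssim s\le p$, we can choose the constant $C_5\ge C_+C_4$ so that $D\ge(q+1)\log(9(q+1))$ and $2Kp^{q+1}\le e^D$. Then $\lambda^2\|\widehat{\boldsymbol v}_k\|_*\le C_+C_4n\xi^2\le D$.

Conditionally on $\mathbb X$, apply Lemma 4.1 to every such subspace, every center $\boldsymbol u_k$ and every weight vector $\pm\mathbb X\widehat{\boldsymbol\mu}_j/\gamma_2$. There are at most $e^D$ choices. Markov's inequality and a union bound give, for all $x>0$,

$$\mathbb P\Big(\mathcal E,\ \max_k\|\mathbb G(\boldsymbol u_k+\widehat{\boldsymbol v}_k)-\mathbb G(\boldsymbol u_k)\|_\infty>\gamma_2\frac{16D+x}{\lambda}\Big)\le e^{-x}.$$

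Since $D\ge1$, it follows that $\|\boldsymbol V\|_\infty=O_P\big(\gamma_2D/(\lambda\sqrt n)\big)=O_P\big(\gamma_2\sqrt n(\xi^{3/2}+\xi^2)\big)$.

Finally, $\sqrt n\,\xi^{3/2}=(s\log p)^{3/4}/n^{1/4}$ and $\sqrt n\,\xi^2=s(\log p)/\sqrt n$. Adding the four bounds proves (3.2). ∎

*Proof of Lemma 4.1.* For an event $A$ and $|a|\le1$, we have $\mathbb Ee^{a\mathbb 1_A}=1+(e^a-1)\mathbb P(A)\le e^{(a+a^2)\mathbb P(A)}$. So for independent events $A_i$ and $|a_i|\le1$,

$$\mathbb E\exp\Big\{\sum_ia_i\big(\mathbb 1_{A_i}-\mathbb P(A_i)\big)\Big\}\le\exp\Big\{\sum_ia_i^2\,\mathbb P(A_i)\Big\}. \tag{4.3}$$

Let $\Gamma$ be the supremum of the left side of (4.1) over all $\boldsymbol u\in\mathbb R^n$ and all $\lambda\in(0,1/2]$. It is finite because $|G|\le n$.

Fix $\boldsymbol u$ and $\lambda$, and put $R=D/\lambda^2$ and $h=R/(4d)$. Choose an orthogonal basis $\boldsymbol g_1,\dots,\boldsymbol g_d$ of $\mathcal V$ with $\|\boldsymbol g_l\|_*=1$. Given $\boldsymbol v\in\mathcal V$ with $\|\boldsymbol v\|_*\le R$, round its coefficients in this basis toward zero to multiples of $h$. The result $\boldsymbol z$ satisfies $\|\boldsymbol z\|_*\le R$ and takes at most $(8d+1)^d\le e^D$ values. The rounding error $\boldsymbol v-\boldsymbol z$ lies in the cube

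$$\mathcal C=\Big\{\sum_lc_l\boldsymbol g_l:\ \max_l|c_l|\le h\Big\}.$$

Bound the maximum over $\boldsymbol z$ by a sum and apply Cauchy–Schwarz. The left side of (4.1) is then at most

$$\sum_{\boldsymbol z}\Big(\underbrace{\mathbb E\,e^{2\lambda\{G(\boldsymbol u+\boldsymbol z)-G(\boldsymbol u)\}}}_{\text{(I)}}\Big)^{1/2}\Big(\underbrace{\mathbb E\sup_{\boldsymbol y\in\mathcal C}e^{2\lambda\{G(\boldsymbol u+\boldsymbol z+\boldsymbol y)-G(\boldsymbol u+\boldsymbol z)\}}}_{\text{(II)}}\Big)^{1/2}. \tag{4.4}$$

For (I), use (4.3) with $a_i=2\lambda w_i\operatorname{sign}(z_i)$ and with $A_i$ the event that $\epsilon_i$ lies between $u_i$ and $u_i+z_i$. Since $\sum_i\mathbb P(A_i)\le C_+\|\boldsymbol z\|_1\le R$, we get $\text{(I)}\le e^{4\lambda^2R}=e^{4D}$.

For (II), there are two cases.

- Suppose $\lambda\le1/4$. Every $\boldsymbol y\in\mathcal C$ has $\|\boldsymbol y\|_*\le dh=D/(2\lambda)^2$. Hence $\text{(II)}\le\Gamma$ by the definition of $\Gamma$.

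- Suppose $\lambda>1/4$, so that $R<16D$. Every $\boldsymbol y\in\mathcal C$ has $|y_i|\le\rho_i:=h\sum_l|g_{li}|$. Let $N$ count the indices $i$ with $|\epsilon_i-u_i-z_i|\le\rho_i$. Then $\mathbb EN\le2C_+\sum_i\rho_i\le2dh\le8D$. Only these $N$ indicators can change as $\boldsymbol y$ ranges over $\mathcal C$, so the increment of $G$ in (II) is at most $N+\mathbb EN$. By (4.3), $\text{(II)}\le\mathbb Ee^{N+\mathbb EN}\le e^{3\mathbb EN}\le e^{24D}$.

Insert these bounds in (4.4) and take the supremum over $\boldsymbol u$ and $\lambda$:

$$\Gamma\le e^{3D}\max\{\Gamma,\,e^{24D}\}^{1/2}.$$

As $\Gamma$ is finite, $\Gamma\le\max\{e^{6D},e^{15D}\}=e^{15D}$. ∎

The suprema above are measurable. Indeed, the set of pairs $(\boldsymbol\epsilon,\boldsymbol v)$ at which an increment exceeds a given level is a finite union of intersections of an open set with a closed set. It is therefore $\sigma$-compact, and so is its projection.

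### 4.2 Proof of Theorem 3.3

The variables $\Psi_i$ are i.i.d. and independent of $\mathbb X$. They have mean zero and variance $\sigma_K^2$, and $|\Psi_i|\le K$. Given a design with $\widehat\sigma_j>0$,

$$\frac{\theta_KZ_j}{\sigma_K\widehat\sigma_j}=\sum_{i=1}^n\frac{\widehat{\boldsymbol\mu}_j^T\boldsymbol X_i\,\Psi_i}{\sqrt n\,\sigma_K\widehat\sigma_j}$$

is thus a sum of independent centered variables with total variance one. Each is bounded by $\zeta=K\gamma_2/(\sqrt n\,\sigma_K\widehat\sigma_j)=o_P(1)$.

The Berry–Esseen theorem (Feller, 1971, §XVI.5) bounds the Kolmogorov distance of such a sum from $N(0,1)$ by an absolute constant times the sum of the third absolute moments. Here that sum is at most $\zeta$. Averaging over $\mathbb X$ and using bounded convergence finishes the proof. ∎

## 5 Conclusion and Discussion

The uniform control of the composite quantile score follows from the Bernoulli bound (4.3) and the single splitting (4.4). Taking the worst case over centers and scales lets the rounding error be treated as another instance of the original problem. The grid therefore never has to be fine enough to make that error negligible, which is why $\log n$ does not appear.

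The proof uses little of the model. Lemma 4.1 holds with the same proof for independent errors with different densities bounded by $C_+$. Theorem 3.2 applies to every function of the design that satisfies (2.1), including the $\ell_1$-minimizing choice that ZKL use for simultaneous tests. We have not revisited their separate results on first-stage estimators, the multiplier bootstrap or divide-and-conquer inference.

## A Proof of Remaining Results in Section 3

*Proof of Corollary 3.4.* The scaling conditions imply $\gamma_1\to0$ and $\gamma_2/\sqrt n\to0$. As in Javanmard and Montanari (2014, Lemma 3.1), the first constraint in (2.1) bounds the variance from below. By Cauchy–Schwarz,

$$1-\gamma_1\le\boldsymbol e_j^T\widehat{\boldsymbol\Sigma}\widehat{\boldsymbol\mu}_j\le\widehat\Sigma_{jj}^{1/2}\,\widehat\sigma_j .$$

Markov's inequality gives $\widehat\Sigma_{jj}=O_P(1)$, so $1/\widehat\sigma_j=O_P(1)$. The statistic equals $(\widehat\theta_K/\theta_K)\,\theta_K(Z_j+W_j)/\widehat\sigma_j$, and $\theta_K\le KC_+$. Theorems 3.2 and 3.3 and Slutsky's theorem give the claim. ∎

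*Proof of Proposition 3.5.* Following Javanmard and Montanari (2014) and ZKL, try $\boldsymbol\mu_j=\boldsymbol\Sigma^{-1}\boldsymbol e_j$. The variables $\boldsymbol\mu_j^T\boldsymbol X_i$ are centered and sub-Gaussian. The products $X_{il}\,\boldsymbol\mu_j^T\boldsymbol X_i$ are sub-exponential with mean $\mathbb 1\{j=l\}$. By the tail bounds for sums of such variables (Vershynin, 2012, Propositions 5.10 and 5.16), there is $c=c(\sigma_x,\rho_{\min})>0$ such that

$$\mathbb P\big(|(\widehat{\boldsymbol\Sigma}\boldsymbol\mu_j-\boldsymbol e_j)_l|>x\big)\le2e^{-cn\min\{x^2,x\}},\qquad \mathbb P(|S|>x)\le2e^{-cx^2},$$

where $S$ is either $\boldsymbol\mu_j^T\boldsymbol X_i$ or $n^{-1/2}\sum_i\boldsymbol\mu_j^T\boldsymbol X_i$. Take $a=\max\{1,3/c\}$. A union bound over the scalar constraints in (2.1) bounds the failure probability by $2p^2p^{-3}+2(n+1)p(p\vee n)^{-3}\le6/p$. ∎
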